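# Online ARMA Prediction with Missing Data: Linear Regret and the Price of a Missing Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of a bounded time series with missing observations, under the squared loss. Anava, Hazan and Zeevi (2015) obtained sublinear regret against autoregressive (AR) predictors that fill gaps with their own forecasts, and asked about an extension to ARMA models. We show that no such extension exists for the corresponding recursive ARMA benchmark. Consider ARMA$(p,q)$ models with coefficients in $[-1,1]$ and no roots in the open unit disc. Unless $q=0$ or $\max\{p,q\}\le1$, every algorithm suffers linear regret, even when isolated observations are missing on a known and arbitrarily sparse periodic schedule. With $M$ missing observations in $T$ rounds, the minimax regret is $\Theta(\sqrt q\,M\log(T/M))$, provided that $q\ge3$, $p\le q$ and $100\sqrt q\le M\le T/(2q^{80})$. The lower bounds use no computational assumption.

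## 1. Introduction

An ARMA model forecasts a signal from its recent values and from recent forecast errors. When a value is missing, the simplest way to continue is to substitute the forecast for it.

Anava et al. (2015) made this rule a benchmark for online learning in the AR case. If every window of length $d$ contains $p$ successive observations, their algorithm has regret $O(\sqrt T)$ for fixed $d$, for any bounded signal. For complete data, Anava et al. (2013) had already shown how to absorb a moving average (MA) part into a longer AR model. It is natural to expect the two results to combine, and the 2015 paper closes by asking about ARMA models.

In this paper we show that they do not combine, and we measure by how much they fail. Missing observations can make the recursion of a stationary and invertible model unstable. The recursion then keeps exposing further digits of its own coefficients, so the learner never finishes learning them.

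### 1.1. Informal Statement of Our Results

A recursive ARMA predictor maintains a completed signal $Z$ and errors $\varepsilon$, both zero at times $t\le0$:

$$
\tilde X^{\rm REC}_t=\sum_{k=1}^p\alpha_kZ_{t-k}+\sum_{k=1}^q\beta_k\varepsilon_{t-k},\qquad
Z_t=\begin{cases}X_t&\text{if $X_t$ is revealed,}\\ \tilde X^{\rm REC}_t&\text{otherwise,}\end{cases}\qquad
\varepsilon_t=Z_t-\tilde X^{\rm REC}_t. \tag{1}
$$

For $q=0$ this is the benchmark of Anava et al. (2015). For complete data it is, up to initial conditions, the recursion used in the analysis of Anava et al. (2013).

We take the squared loss, signals and coefficients in $[-1,1]$, and models with no roots in the open unit disc. Our main theorem gives the price of a missing observation.

**Theorem 3.1 (informal).** *For $q\ge3$, $p\le q$ and $100\sqrt q\le M\le T/(2q^{80})$, the minimax regret with $M$ missing observations is $\Theta(\sqrt q\,M\log(T/M))$.*

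For fixed $q$, each missing observation thus costs the logarithm of the average distance between gaps. This is the usual cost of learning a parameter from scratch over that distance. The factor $\sqrt q$ is the largest possible order of a zero at $1$ for an MA polynomial with bounded coefficients.

Our second theorem determines the orders to which the guarantee of Anava et al. (2015) extends.

**Theorem 4.1 (informal).** *Suppose that every window of length $d$ contains $p+q$ successive observations. Sublinear regret is achievable for every fixed $d$ if and only if $q=0$ or $\max\{p,q\}\le1$. For ARMA$(3,1)$, no positive bound on the size of the MA coefficient restores it.*

### 1.2. Related Work

The closest works are the two just mentioned. Anava et al. (2013) assume complete data and $\sum_k|\beta_k|<1-\gamma$ for some $\gamma>0$. Liu et al. (2016) carry their approach over to ARIMA models. More recently, Pai and Zheng (2026) obtain polylogarithmic regret against stable fixed-gain predictors of linear systems, with the output observed in every round. For missing data, Chen et al. (2019) compare AR-based online methods experimentally. We know of no earlier lower bound on the regret that missing data cause against (1).

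In statistics and control, gaps are usually handled by the Kalman filter (Jones, 1980). Sinopoli et al. (2004) show that for unstable systems its expected error covariance diverges when observations are too rare. Our hard models are stable and may have arbitrarily rare gaps. Their instability is related to the fact that sampling can destroy the minimum phase property (Åström et al., 1984).

We borrow several tools. The lower bound follows the Bayesian method for online regression (Vovk, 2001) and uses the van Trees inequality (Gill & Levit, 1995). The upper bound uses the determinant bound for clipped Gaussian prediction (Zhdanov & Kalnishkan, 2013). The square root law for zeros of polynomials with bounded coefficients is due to Borwein et al. (1999); see also Erdélyi (2014). Lemmas 3.3 and 3.4 are versions of that law suited to our problem. The former takes powers of a polynomial of the kind introduced by Halász (1983).

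## 2. Preliminaries and Model

We identify an ARMA$(p,q)$ model with the polynomials

$$A(z)=1-\sum_{k=1}^p\alpha_kz^k,\qquad \theta(z)=1+\sum_{k=1}^q\beta_kz^k,$$

and write $H=\theta/A$. The model is *stationary and invertible* if neither polynomial vanishes on the closed unit disc. Logarithms are natural.

### 2.1. The Online Setting for ARMA Prediction

In round $t\le T$ the learner announces a prediction $\tilde X_t$. If $t$ belongs to the revealed set $S$, it then sees $X_t$ and pays $(X_t-\tilde X_t)^2$. Otherwise it sees only that the value is missing, and pays nothing.

We use one standard fact. For $N$ experts with predictions and outcomes in $[-1,1]$, exponential weights with rate $1/8$ has squared loss regret at most $8\log N$ (Cesa-Bianchi & Lugosi, 2006, Section 3.3).

### 2.2. Problem Definition

The regret against a class $\mathcal K_{p,q}$ of models is

$$\mathcal R_T=\sum_{t\in S}(X_t-\tilde X_t)^2-\min_{(A,\theta)\in\mathcal K_{p,q}}\sum_{t\in S}\big(X_t-\tilde X_t^{\rm REC}(A,\theta)\big)^2 .$$

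Let $\mathcal R^*(p,q,M,T)$ be the minimax expected regret when at most $M$ observations are missing. The learner may be randomized and knows $T$. Our lower bounds hold even if it also knows $S$.

### 2.3. Our Assumptions

**(A1)** The signal satisfies $|X_t|\le1$.

**(A2)** The class $\mathcal K_{p,q}$ consists of all models with coefficients in $[-1,1]$ for which $A$ and $\theta$ have no zeros in the *open* unit disc.

The upper bounds therefore allow unit roots. The lower bounds use only stationary and invertible models.

We say that $S$ satisfies the *window condition* with parameter $d$ if any $d$ successive rounds contain $p+q$ successive revealed rounds. For $q=0$ this is the assumption of Anava et al. (2015). We impose it only where stated.

## 3. Our Approach

The errors of a recursive predictor solve a triangular linear system. We show that exponential growth of the inverse of this system forces regret proportional to the logarithm of the growth. We then construct a model for which missing observations at distance $\ell$ each contribute a growth factor $\ell^{\Omega(\sqrt q)}$. Finally, we match the resulting bound with a mixture of Kalman filters.

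The main theorem reads as follows.

**Theorem 3.1.** *Assume (A1) and (A2). There are absolute constants $c,C>0$ with the following properties.*

*(a) If $p\ge0$, $q\ge3$, $M\ge100$ and $T\ge(M+1)q^{80}$, then*
$$\mathcal R^*(p,q,M,T)\ge c\sqrt q\,M\log(T/M).$$

*(b) If $p\ge0$, $q\ge1$, $T\ge2$ and $1\le M\le T$, then*
$$\mathcal R^*(p,q,M,T)\le C\Big[(p+q)\log\big((p+q)T\big)+M\log(p+1)+\sqrt q\,M\log\frac{4qT}{M}\Big].$$

*In particular, $\mathcal R^*=\Theta(\sqrt q\,M\log(T/M))$ for $q\ge3$, $p\le q$ and $100\sqrt q\le M\le T/(2q^{80})$.*

The last statement follows from (a) and (b). In that range $q\le T/M$, and

$$q\log T=q\log\frac TM+q\log\sqrt q+q\log\frac M{\sqrt q}\le 2q\log\frac TM+\sqrt q\,M.$$

### 3.1. Notation and Definitions

For a power series $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. Let $[f]$ be the $T\times T$ lower triangular Toeplitz matrix of $f$. Then $[fg]=[f][g]$. If $f$ is analytic on the closed unit disc, the spectral norm satisfies $\|[f]\|\le\max_{|z|=1}|f(z)|$.

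A subscript $S$ denotes a subvector or a principal submatrix, and $\mathbf 1_\tau$ is the unit vector at time $\tau$. Recursion (1) says that $[A]Z=[\theta]\varepsilon$, that $Z_S=X_S$, and that $\varepsilon$ vanishes outside $S$. Hence

$$X_S=[H]_S\,\varepsilon_S, \tag{2}$$

and the loss of the model is $\|\varepsilon\|_2^2$. The matrix $[H]_S$ is lower triangular with unit diagonal.

### 3.2. From Instability to Regret

**Lemma 3.2.** *Let $T\ge2$ and $1\in S$. Fix a model with $\|H\|_1\le B$ and $\|1/A\|_1\le B$, and put*
$$K=[H]_S,\qquad D=[z/A]_S,\qquad g=K^{-1}D\mathbf 1_1 .$$
*Suppose that $\Gamma$ satisfies:*

1. *$\max\{T,B\}\le\Gamma^{1/16}$;*
2. *$(A,\theta+uz)\in\mathcal K_{p,q}$ whenever $|u|\le\Gamma^{-3/4}$;*
3. *$|(K^{-1})_{t\tau}|\le\Gamma^{1/16+(t-\tau)/T}$ for all $\tau\le t$ in $S$;*
4. *$\|g\|_\infty\ge\Gamma^{7/8}$.*

*Then there is a random signal in $[-1,1]$ on which every learner has expected regret at least $(\log\Gamma-960)/(160B^2)$ against the models in condition 2.*

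*Proof.* Write $g=g^-+g^+$, where $g^-$ is supported on $t\le T/2$ and $g^+$ on $t>T/2$. Let $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$, and $f=0$ elsewhere. This is a $C^1$ density with mean zero and Fisher information $\int (f')^2/f=\pi^2$.

Draw $\Gamma^{3/4}u$ from $f$. Draw $\xi_t$ independently from $f$ for revealed $t>T/2$, and let $\xi_t=0$ otherwise. With $\sigma=1/(2B)$, the signal is

$$X_S=\sigma KY,\qquad Y=\mathbf 1_1+ug^++\xi .$$

Its missing values play no role, and we set them to zero.

*The signal is bounded.* We use the norm $\|x\|_*=\max_t|x_t|\Gamma^{-t/T}$ and its operator norm. Put $J=K^{-1}D$. Conditions 1 and 3 give $\|J\|_*\le T\Gamma^{1/16}B\le\Gamma^{3/16}$. Consequently

$$\|uJ\|_*\le\Gamma^{-9/16}\le\tfrac12,\qquad \|ug\|_*\le\Gamma^{-9/16},\qquad \|g^-\|_\infty\le\Gamma^{11/16},\qquad \|ug^-\|_\infty\le\Gamma^{-1/16}. \tag{3}$$

Let $y=\xi-ug^-$, so that $Y=(I+uJ)\mathbf 1_1+y$. The two parts of $y$ have disjoint supports, and $y_1=0$ because $D$ is strictly lower triangular. Thus $\|y\|_*\le\Gamma^{-1/2}$ and $\|\mathbf 1_1+y\|_\infty\le1$. Since $X_S=\sigma K(\mathbf 1_1+y)+\sigma uD\mathbf 1_1$, we get $\|X_S\|_\infty\le2\sigma B=1$.

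*The comparator's loss.* For the model $(A,\theta+uz)$, the matrix in (2) is $K+uD=K(I+uJ)$. Its errors therefore satisfy

$$\varepsilon_S/\sigma=(I+uJ)^{-1}Y=\xi+\mathbf 1_1-ug^--(I+uJ)^{-1}uJy .$$

By (3), the last term has $*$-norm at most $2\Gamma^{-17/16}$, so its entries are at most $2\Gamma^{-1/16}$ in absolute value. Hence $\|\varepsilon_S/\sigma-\xi\|_1\le1+3T\Gamma^{-1/16}\le4$. As $\|\xi\|_\infty\le1$,

$$\|\varepsilon\|_2^2\le\sigma^2(\|\xi\|_2^2+24). \tag{4}$$

*The learner's loss.* We may fix the learner's random bits. Since $K$ is unit lower triangular, the revealed past of $X$ and the past of $Y$ determine each other. Moreover, $X_t-\tilde X_t=\sigma(Y_t-\hat Y_t)$, where $\hat Y_t$ is a function of the past of $Y$. For revealed $t>T/2$,

$$\mathbb E(Y_t-\hat Y_t)^2=\mathbb E\xi_t^2+\mathbb E(ug_t-\hat Y_t)^2 .$$

The only earlier information about $u$ consists of the values $Y_\tau=ug_\tau+\xi_\tau$ for revealed $\tau\in(T/2,t)$. Put $V_t=\Gamma^{3/2}+\sum_{\tau<t}(g^+_\tau)^2$. The van Trees inequality states that every estimator $\hat u$ based on these values has

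$$\mathbb E(\hat u-u)^2\ge1/(\pi^2V_t).$$

Indeed, the joint density $P$ of $u$ and these values is $C^1$ with compact support, so $\int(\hat u-u)\,\partial_uP=1$. The score $\partial_u\log P$ is a sum of independent centered terms with total variance $\pi^2V_t$, and Cauchy–Schwarz gives the inequality.

Apply it to $\hat u=\hat Y_t/g_t$ whenever $g_t\ne0$. Using $x\ge\log(1+x)$ and telescoping, we obtain

$$\sum_{t\in S,\ t>T/2}\mathbb E(ug_t-\hat Y_t)^2\ge\frac1{\pi^2}\sum_t\frac{(g_t^+)^2}{V_t}\ge\frac1{\pi^2}\log\big(1+\Gamma^{-3/2}\|g^+\|_2^2\big).$$

Condition 4 and (3) imply $\|g^+\|_2\ge\Gamma^{7/8}$. The learner's expected loss is thus at least $\sigma^2(\mathbb E\|\xi\|_2^2+\frac1{40}\log\Gamma)$. Subtracting (4) completes the proof. □

### 3.3. The Lower Bound

We need an MA polynomial with a zero of high order at $1$ and no zeros inside the disc. Since Lemma 3.2 loses a factor $B^2$, its coefficients must also have bounded absolute sum.

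**Lemma 3.3.** *For every $q\ge3$ there are an integer $s\in[\sqrt q/25,\,q]$ and a polynomial $\theta_*=\prod_{i=0}^s(1-W_i)$ of degree at most $q$ such that:*

- *each polynomial $W_i$ has nonnegative coefficients, $W_i(0)=0$ and $W_i(1)=1$;*
- *the coefficients of $\theta_*$ lie in $[-1,1]$, and $\|\theta_*\|_1\le13$;*
- *the coefficient of $z^k$ in $1/\theta_*$ lies between $(k/q^4)^s$ and $(k+1)^s$.*

*Proof.* For $q<506$, take $s=1$ and $\theta_*=(1-z)(1-z^2)$. The coefficients of its reciprocal are $\lfloor k/2\rfloor+1$.

For $q\ge506$, let $m=\lfloor\sqrt{(q-6)/500}\rfloor$, $n=500m$ and $s=m+1$. Then $\sqrt q/25\le s\le q$. Define

$$w_k=\binom{n+2-k}{2}\Big/\binom{n+2}{3}\quad(0\le k\le n),\qquad w_k=0\quad(k>n).$$

We have $w_0=3/n$ and $\sum_{k\ge1}w_k=1$. Set

$$h=1-\sum_{k\ge1}w_kz^k,\qquad b=1-\frac{z+z^2+z^3}3,\qquad \theta_*=b^2h^m .$$

This product has the required form, and its degree is $6+mn\le q$. We claim that on the unit circle

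$$|h|^2\le1+3/n,\qquad |(1-z)^2h'|\le15/n. \tag{5}$$

For the first bound, let $a_j=w_j-\sum_{k\ge1}w_kw_{k+j}$ for $j\ge0$. Expanding the square gives

$$|h(e^{i\omega})|^2=1+w_0-\Big(a_0+2\sum_{j\ge1}a_j\cos j\omega\Big).$$

The second difference $\Delta^2w_j=w_j-2w_{j+1}+w_{j+2}$ is a positive constant for $0\le j\le n$, and zero afterwards. Therefore

$$\Delta^2a_j=\Delta^2w_j-\sum_{k\ge1}w_k\Delta^2w_{k+j}\ge0.$$

Since $a_j=\sum_{i\ge0}(\Delta^2a_i)\max\{i+1-j,0\}$, the cosine sum is a nonnegative combination of Fejér kernels. It is thus nonnegative.

For the second bound, compute the coefficients of $(1-z)^2\sum_kkw_kz^k$. The coefficient of $z$ is $w_1\le3/n$. For $2\le k\le n+2$, the coefficient of $z^k$ is $(3k-2n-6)/\binom{n+2}3$. All others vanish. Their absolute sum is at most $3/n+2n(n+1)/\binom{n+2}3\le15/n$. This proves (5).

By (5) and Parseval's identity, the squared coefficients of $h^m-1$ sum to at most $e^{0.006}-1<1/144$. As $\|b^2\|_1\le4$, each coefficient of $\theta_*-b^2$ has absolute value at most $1/3$. The nonconstant coefficients of $b^2$ are $\frac19(-6,-5,-4,3,2,1)$. Hence the coefficients of $\theta_*$ lie in $[-1,1]$.

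On the unit circle we have $|b|\le2$, $|b'|\le2$ and $|b|\le2|1-z|$. Together with (5), this gives $|\theta_*'|\le e^{0.003}(8+60m/n)<9$. Cauchy–Schwarz and Parseval now yield

$$\|\theta_*\|_1\le1+9\Big(\sum_{k\ge1}k^{-2}\Big)^{1/2}<13.$$

Finally, the coefficients of $1/h$ satisfy $r_0=1$ and $r_k=\sum_{j=1}^kw_jr_{k-j}$. By induction they lie in $[w_n,1]\subseteq[n^{-3},1]$. Likewise, those of $1/b$ lie in $[1/3,1]$. The $k$-th coefficient of $1/\theta_*$ therefore lies between $\frac19n^{-3m}\binom{k+s}s$ and $\binom{k+s}s$. To conclude, note that $9n^{3m}\le q^{3s}$ and $(k/q)^s\le\binom{k+s}s\le(k+1)^s$. □

*Proof of Theorem 3.1(a).* Let $\ell=\lfloor T/(M+1)\rfloor$, so that $\ell\ge q^{80}$ and $6\ell\ge T/M$. A prefix of revealed zeros does not affect any comparator, so we may shorten the horizon to $(M+1)\ell$. We write $T$ for this horizon while checking the conditions of Lemma 3.2.

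The missing times are $t_j=2+j\ell$ for $1\le j\le M$. Take

$$A=1,\qquad\theta(z)=\theta_*\big((1-1/\ell)z\big),\qquad B=13,\qquad\Gamma=(6\ell)^{s(M+1)} .$$

*Conditions 1 and 2.* Since $M\ge100$, we have $\Gamma^{1/16}\ge\ell\cdot6^{(M+1)/16}\ge T\ge B$. On the closed unit disc, each of the $s+1$ factors of $\theta$ has modulus at least $1/\ell$. Thus $|\theta|\ge\ell^{-s-1}>\Gamma^{-3/4}$ there. Also $|\beta_1|\le1-1/\ell$. All the perturbed models are therefore invertible and belong to $\mathcal K_{p,q}$.

*Condition 3.* Let $\psi_k$ be the coefficients of $1/\theta$. For $k\ge1$, Lemma 3.3 and the inequality $2x\le e^x$ give

$$0\le\psi_k\le(2k)^s\le\ell^se^{sk/\ell}. \tag{6}$$

By (2), column $\tau$ of $K^{-1}$ is the error vector of the signal $\mathbf 1_\tau$. For this signal, the identity $\varepsilon=[1/\theta]Z$ reads

$$\varepsilon_t=\psi_{t-\tau}+\sum_{\tau<t_j\le t}\psi_{t-t_j}Z_{t_j},\qquad\text{with }\varepsilon_{t_j}=0. \tag{7}$$

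Fix a revealed $t>\tau$ and put $x=(t-\tau)/\ell$. The number $\nu$ of missing times between $\tau$ and $t$ is at most $x+1$. Eliminating the $Z_{t_j}$ from (7) expresses $\varepsilon_t$ as a signed sum of $2^\nu$ products, one for each subset of these times. Each product has at most $\nu+1$ factors $\psi_k$, whose indices sum to $t-\tau$. By (6),

$$|\varepsilon_t|\le2^{x+1}\ell^{s(x+2)}e^{sx}\le(6\ell)^{s(x+2)}\le\Gamma^{1/16+(t-\tau)/T}.$$

The diagonal entries of $K^{-1}$ equal $1$ and satisfy the bound as well.

*Condition 4.* Here $g=K^{-1}\mathbf 1_2$. Take $\tau=2$ in (7) and write $z_j=Z_{2+j\ell}$. Then

$$z_0=1,\qquad z_j=-\sum_{i=1}^j\psi_{i\ell}\,z_{j-i}\quad(1\le j\le M).$$

Put $\Lambda=\psi_\ell/2$. Since $(1-1/\ell)^\ell\ge1/4$ and $\ell^{0.1}\ge q^8\ge48q^4$, Lemma 3.3 gives

$$\Lambda\ge\tfrac18(\ell/q^4)^s\ge(6\ell)^{0.9s}.$$

By (6), it follows that $\sum_{i\ge2}\psi_{i\ell}\Lambda^{1-i}\le2(e^2\ell)^s/\Lambda\le\Lambda$. Induction on $j$ now shows that

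$$|z_j|\ge\Big(2\Lambda-\sum_{i\ge2}\psi_{i\ell}\Lambda^{1-i}\Big)|z_{j-1}|\ge\Lambda|z_{j-1}|.$$

As $Z=[\theta]\varepsilon$ and $\varepsilon_S=g$, we get $\|g\|_\infty\ge\Lambda^M/13\ge(6\ell)^{s(0.9M-1)}\ge\Gamma^{7/8}$.

All four conditions hold, and $\log\Gamma>1920$. Lemma 3.2 gives expected regret at least $\log\Gamma/(320\cdot13^2)$. Since $\log\Gamma\ge\frac1{25}\sqrt q\,M\log(6\ell)$, part (a) follows. □

### 3.4. A Matching Algorithm and Its Analysis

The *Kalman expert* of a model treats the signal as a centered Gaussian vector with covariance $\Sigma=[H][H]^\top$. It predicts the conditional mean of $X_t$ given the values revealed so far, clipped to $[-1,1]$.

Write $A$ and $\theta$ as products of $p$ and $q$ factors $1-\zeta z$ with $|\zeta|\le1$, allowing $\zeta=0$. We call these numbers $\zeta$ the inverse roots.

> **Algorithm 1** (Mixture of Kalman experts)
>
> 1. Partition the closed unit disc into $O(\kappa^{-2})$ cells of diameter at most $\kappa=1/((p+q)T^2)$.
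> 2. For each assignment of cells to the $p+q$ inverse roots that occurs in $\mathcal K_{p,q}$, select one model of $\mathcal K_{p,q}$ with that assignment.
> 3. Run exponential weights over the Kalman experts of the selected models, updating on revealed rounds.

The algorithm does not need to know $M$. Its analysis rests on two lemmas.

**Lemma 3.4.** *Let $\theta$ have degree at most $q$, where $q\ge1$. Suppose that $\theta(0)=1$, that all its coefficients have modulus at most $1$, and that it has no zeros in the open unit disc. If $0<\delta\le1/(4\sqrt q)$, then $|\theta(z)|\ge\delta^{51\sqrt q}$ for $|z|=1-\delta$.*

*Proof.* We allow complex coefficients, so by rotation it suffices to consider $z=1-\delta$.

The map $\phi(z)=\frac{1+z}{1-z}-\frac12$ sends the disc $\mathcal D=\{z:1-|z|^2>|1-z|^2/2\}$ onto the right half-plane. On $\mathcal D$ we have $|\theta(z)|\le1/(1-|z|)\le4/|1-z|^2$. Hence $U=-\log|(1-z)^2\theta/4|$ is nonnegative and harmonic there, with $U(0)=\log4$. Harnack's inequality in the half-plane gives $U(x)\le U(0)\phi(x)/\phi(0)$ for $0<x<1$. Therefore

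$$\log|\theta(x)|\ge-\frac6{1-x}. \tag{8}$$

Next, let $\Phi(x)=2\log|\theta(x)|-q\log x$ and $v(x)=\log((1-x)^2/x)$. Note that $v$ is decreasing on $(0,1)$. We claim that $\Phi$ is a convex function of $v$.

Indeed, $\Phi$ is the sum of $\log(|1-\zeta x|^2/x)$ over the $q$ inverse roots. For $|\zeta|=1$, this term equals $\log(e^v+|1-\zeta|^2)$, which is convex in $v$. The term is harmonic in $\zeta$, so for $|\zeta|<1$ it is a Poisson average of convex functions.

Take $x_1=1-1/(2\sqrt q)$ and $x_0=1-1/(4\sqrt q)$. Then $\Phi(x_1)\le2\log(2\sqrt q)+\sqrt q\le3\sqrt q$, while (8) gives $\Phi(x_0)\ge-48\sqrt q$. Since $v(x_1)-v(x_0)>1$, the slope between these points is at most $51\sqrt q$.

For $x=1-\delta$ we have $2\log\delta\le v(x)\le v(x_0)<-1$. Convexity gives

$$\Phi(x)\ge\Phi(x_0)-51\sqrt q\,\big(v(x_0)-v(x)\big)\ge3\sqrt q+102\sqrt q\log\delta .$$

As $q\log x\ge-2q\delta\ge-\sqrt q/2$, the lemma follows. □

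**Lemma 3.5.** *Let $q\ge1$ and $1\le M\le T$. If at most $M$ observations are missing, then every model in $\mathcal K_{p,q}$ satisfies*
$$\log\det\Sigma_S\le2M\log(p+1)+102\sqrt q\,M\log(4\sqrt q\,T/M)+\sqrt q\,M .$$

*Proof.* Put $\delta=M/(4\sqrt q\,T)$, $\rho=1-\delta$ and $R=[\theta(z)/\theta(\rho z)]$. For $|w|\le1$,

$$|1-\rho w|^2-\rho^2|1-w|^2=1-\rho^2-2\rho(1-\rho)\operatorname{Re}w\ge0.$$

Applying this to each factor of $\theta$ gives $\|R\|\le\rho^{-q}$.

We have $[H]^{-1}=[A(z)/\theta(\rho z)]\,R^{-1}$. By Lemma 3.4, the first factor has norm at most $L=(p+1)\delta^{-51\sqrt q}$. Hence $\Sigma^{-1}\preceq L^2(RR^\top)^{-1}$.

Jacobi's identity states that $\det Q_S=\det Q\cdot\det(Q^{-1})_{S^c}$ for invertible $Q$. Both $\Sigma$ and $RR^\top$ have determinant $1$, so

$$\det\Sigma_S=\det(\Sigma^{-1})_{S^c}\le L^{2M}\det\big((RR^\top)^{-1}\big)_{S^c}=L^{2M}\det(RR^\top)_S\le L^{2M}\rho^{-2qT}.$$

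Take logarithms and use $-\log\rho\le2\delta$. □

*Proof of Theorem 3.1(b).* Let the best model have transfer function $H$ and errors $\varepsilon$. The zero predictor is in the class, so $\|\varepsilon\|_2^2\le T$. Let $\bar H$ and $\bar\Sigma$ belong to the selected model with the same cells.

The ratio $H/\bar H$ is a product of $p+q$ factors of the form

$$\frac{1-\zeta z}{1-\zeta'z}=1+\frac{(\zeta'-\zeta)z}{1-\zeta'z},\qquad|\zeta-\zeta'|\le\kappa,\quad|\zeta'|\le1.$$

The Toeplitz matrix of each factor has norm at most $1+\kappa T$. Thus $\eta=[H/\bar H]\varepsilon$ satisfies $([\bar H]\eta)_S=X_S$ and $\|\eta\|_2^2\le e^{2/T}\|\varepsilon\|_2^2\le\|\varepsilon\|_2^2+7$. The least squared norm of a solution of $([\bar H]\eta)_S=X_S$ is $X_S^\top(\bar\Sigma_S)^{-1}X_S$. Hence

$$X_S^\top(\bar\Sigma_S)^{-1}X_S\le\|\varepsilon\|_2^2+7. \tag{9}$$

Let $\nu_t$ be the unclipped error of this model's Kalman expert, and $v_t$ its conditional variance. The variance given the entire past is $1$, so $v_t\ge1$. The Cholesky factorization of $\bar\Sigma_S$ gives

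$$\sum_{t\in S}\nu_t^2/v_t=X_S^\top(\bar\Sigma_S)^{-1}X_S,\qquad\prod_{t\in S}v_t=\det\bar\Sigma_S .$$

After clipping, the expert's loss in round $t$ is at most

$$\min\{\nu_t^2,4\}\le\nu_t^2/v_t+4(1-1/v_t)\le\nu_t^2/v_t+4\log v_t .$$

By (9), its total loss is at most $\|\varepsilon\|_2^2+7+4\log\det\bar\Sigma_S$. There are $((p+q)T)^{O(p+q)}$ experts, so exponential weights adds $O((p+q)\log((p+q)T))$. Lemma 3.5 completes the proof. □

## 4. Illustrative Examples

Three small examples settle the remaining orders and show that a small MA part is already harmful.

**Theorem 4.1.** *Assume (A1) and (A2), and fix $p$ and $q$.*

*(a) If $q=0$, regret $O(\sqrt T)$ is achievable under the window condition, for each fixed $d$. If $\max\{p,q\}\le1$, regret $O(\log T)$ is achievable for arbitrary $S$.*

*(b) In all other cases, fix $\ell\ge25$ and let the missing times be the multiples of $\ell$. There is $c_\ell>0$ such that, for all large $T$, every learner has worst-case expected regret at least $c_\ell T$. If $\ell>p+q$, this pattern satisfies the window condition with $d=2\ell$.*

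*(c) Let $(p,q)=(3,1)$ and $\gamma>0$. There is a periodic pattern, satisfying the window condition for some $d=d(\gamma)$, on which every learner has worst-case expected regret $\Omega_\gamma(T)$ even against the models with $|\beta_1|\le\gamma$.*

### 4.1. Three Unstable Recursions

Each pattern below has period $\ell$, and each period consists of $r$ revealed rounds followed by a gap. Consider (1) when the revealed values are zero from the start of some run onwards. Number the last round of that run $-1$, so that the gap begins at time $0$.

In each example, $\varepsilon_{-1}$ determines all later errors linearly. We set $\varepsilon_{-1}=1$ and compute the modulus $\Lambda_0$ of the error at the end of the next run.

**Example 1 (MA(2)).** Let $r=\ell-1\ge24$. Choose $\omega\in[\pi/3,3\pi/8]$ with $|\sin r\omega|=1$, which is possible because this interval has length $\pi/24$. Take $A=1$ and $\theta=1-2(\cos\omega)z+z^2$. Then $\varepsilon_k=-\sin(k\omega)/\sin\omega$ for $-1\le k\le r$. Thus $\Lambda_0=1/\sin\omega>1$.

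**Example 2 (ARMA(2,1)).** Let $r=\ell-1\ge2$, $A=1-z+z^2$ and $\theta=1+z$. Then $Z_0=1$, $\varepsilon_1=-1$ and $\varepsilon_2=2$. For the rest of the run the error only changes sign. Thus $\Lambda_0=2$.

**Example 3 (a small MA term).** Let $r=4$, and let the gap have length $2n$ with $n\ge2$. Take $A=(1-z)(1-z^2)$ and $\theta=1+\beta z$, where $\beta=\min\{\gamma,1\}/2$. In the gap, $Z_k=\beta(\lfloor k/2\rfloor+1)$. The four errors that follow are

$$-\beta(n+1),\qquad\beta^2(n+1),\qquad\beta n-\beta^3(n+1),\qquad-\beta^2n+\beta^4(n+1).$$

Thus $\Lambda_0>1$ once $n$ is large enough.

### 4.2. Proof of Theorem 4.1

*Parts (b) and (c).* For (b), use Example 1 if $q\ge2$, and Example 2 if $q=1$ and $p\ge2$. For (c), use Example 3.

Replace $A(z)$ and $\theta(z)$ by $A(\rho z)$ and $\theta(\rho z)$, where $\rho<1$ satisfies $\Lambda:=\rho^\ell\Lambda_0>1$. This multiplies the solutions of the recursion by $\rho^t$, so errors now grow by the factor $\Lambda$ per period. The new model is stationary and invertible, with coefficients in $(-1,1)$. We apply Lemma 3.2 with $\Gamma=\Lambda^{T/\ell}$. The bound $B$ is finite and independent of $T$, so conditions 1 and 2 hold for large $T$.

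Column $\tau$ of $K^{-1}$ is the error vector of the signal $\mathbf 1_\tau$. A full run of revealed zeros ends within $2\ell$ rounds after $\tau$. By periodicity, the errors up to that point are bounded independently of $\tau$ and $T$. Afterwards Section 4.1 applies. Hence $|(K^{-1})_{t\tau}|\le C'\Lambda^{(t-\tau)/\ell}$ for a constant $C'$, which gives condition 3 for large $T$.

For condition 4, extend $g$ by zeros and put $Z=[H]g-[z/A]\mathbf 1_1$. Then $Z_S=0$ and $[A]Z=[\theta]g-\mathbf 1_2$. After time $2$, the pair $(Z,g)$ therefore follows (1) with a zero signal.

At the end of the first run, $g_r$ is the coefficient of $z^{r-2}$ in $1/\theta$. It is nonzero in Examples 2 and 3. In Example 1 its modulus is $\rho^{r-2}|\sin((r-1)\omega)|/\sin\omega=\rho^{r-2}\cot\omega>0$. Thus $\|g\|_\infty\ge c'\Lambda^{T/\ell}$ for a constant $c'>0$, and condition 4 holds for large $T$.

Lemma 3.2 now gives regret $\Omega(\log\Gamma)=\Omega(T)$. In Example 3, the perturbed models have $|\beta_1|\le\gamma$ for large $T$.

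*Part (a).* The case $q=0$ is Theorem 3.1 of Anava et al. (2015). Under the window condition, it bounds the regret against all of $[-1,1]^p$ by $O(\sqrt{|S|})$ for fixed $d$.

For ARMA$(1,1)$, the prediction $\tilde X^{\rm REC}_{t+1}$ equals $(\alpha+\beta)X_t-\beta\tilde X^{\rm REC}_t$ if $t\in S$, and $\alpha\tilde X^{\rm REC}_t$ otherwise. Hence $|\tilde X^{\rm REC}_t|\le2(t-1)$. If two models have coefficients within $T^{-3}$ of each other, the distance between their predictions grows by at most $2tT^{-3}$ in round $t$. It therefore never exceeds $1/T$.

Exponential weights over the clipped predictors of a grid of mesh $T^{-3}$ in $[-1,1]^2$ thus has regret $O(\log T)$. The smaller orders are subclasses of this one. □

## 5. Discussion and Conclusion

We have shown that the guarantee of Anava et al. (2015) extends to recursive ARMA predictors with an MA part only up to order $(1,1)$. In the range of Theorem 3.1, each missing observation costs $\Theta(\sqrt q\log(T/M))$, and the lower bound already holds when a single coefficient is unknown.

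The hard models approach the unit circle as the gaps become rarer, and their coefficients are tuned with precision exponential in $M$. The benchmark permits both. We have not optimized the exponent $80$, and the sharp rate for denser gaps and for $q\le2$ remains open. Algorithm 1 uses a number of experts exponential in $p+q$, and we do not know whether its rate can be attained efficiently. Our results also leave open ARCH models and observations that are missing at random.
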